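# Limits of Sample Reuse: Local Zeroth-order Descent under the Norm Condition Takes Θ(dε^{-2/3}) Queries on High-dimensional Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods can save queries by reusing old function values. ReLIZO does so and has an $O(d/k)$ rate on smooth convex functions, provided that every gradient estimate has relative error at most $\theta<1$ (the norm condition). This paper determines how far that guarantee can be improved by methods that keep the norm condition, use step sizes at most $1/L$, evaluate their iterates and sample near them.

Let $T=LD^2/\varepsilon$, where $D$ is the radius of the initial level set. Fix $\theta$ and assume exact function values. We construct a deterministic method that reaches accuracy $\varepsilon$ with $O(T+dT^{2/3})$ queries instead of $O(dT)$. After initialization it queries only its own iterates, and each of them decreases the objective. For large $d$ and $T$, we prove that every method in the class, even with randomization and unlimited reuse, needs $\Omega(T+d\min\{T^{2/3},d/\log d\})$ queries. The bounds match for $T\le(d/\log d)^{3/2}$ and for $T\ge d^3$. The dimension-dependent lower bound applies to every algorithm whose queries have gradient norm at most a constant times the initial one.

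## 1 Introduction

Zeroth-order (ZO) optimization minimizes a function $f:\mathbb R^d\to\mathbb R$ from its values. A common approach forms a gradient estimate $g_k$ from samples near the iterate $x_k$ and sets $x_{k+1}=x_k-\sigma_kg_k$. Its analysis often rests on the *norm condition* [2, 3, 4]

$$\|g_k-\nabla f(x_k)\|\le\theta\|\nabla f(x_k)\|,\qquad \theta<1. \tag{1}$$

Linear interpolation enforces (1) with $d$ new samples per step. For a convex $L$-smooth function whose initial level set has radius $D$, accuracy $\varepsilon$ then costs $O(dT)$ queries, where $T=LD^2/\varepsilon$.

Wang, Qin, Yang and Yan [1] observed that short steps leave earlier samples close enough to be used again. Their method, ReLIZO, saves many queries in experiments. Its guarantee is derived from (1) and is $O(d/k)$, which again means $O(dT)$ iterations. This leaves open whether reuse can lower the order of the cost of descent under (1), and whether it can reach the $O(d\sqrt T)$ queries of accelerated ZO methods [5].

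We show that it lowers the order but cannot reach $d\sqrt T$. The results concern exact values, fixed $\theta$, and the local descent methods of Definition 3.1.

**1) We construct a method that reuses its iterates as its only samples.** After $d$ initial probes, it spends one query per iteration and satisfies (1) and the Armijo condition at every step. Given $L$, $D$ and $\varepsilon$, it needs $O(T+dT^{2/3})$ queries (Theorem 3.5). For a prescribed budget of $k$ queries, this is the rate

$$O\Big(LD^2\Big[\frac1k+\Big(\frac dk\Big)^{3/2}\Big]\Big).$$

For $k\ge d^3$ the dimension disappears from the rate.

**2) We prove that the exponent $2/3$ is optimal.** If $T$ is large and $T\le(d/\log d)^{3/2}$, every randomized local descent method needs $\Omega(dT^{2/3})$ queries, whatever it stores and however it estimates gradients (Theorem 4.5).

**3) We identify the obstruction.** In sufficiently high dimension, any ZO algorithm whose queries have gradient norm at most $B\|\nabla f(x_0)\|$ needs $\Omega(d(T/B)^{2/3})$ queries when $T/B$ is large (Theorem 4.3). On some instances, therefore, every optimally accelerated method must visit points whose gradient is $\Omega(T^{1/4})$ times the initial one.

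## 2 Related Work

**Descent under the norm condition.** Condition (1) goes back to Carter [2]. Berahas et al. [3, 4] bound the number of samples that enforce it at one point and analyze the resulting line-search methods. The $O(dT)$ query bound obtained in this way is the best that we know for smooth convex descent under (1).

**Reuse of function values.** Model-based methods routinely keep most of their interpolation set between iterations; see [6, Section 3.4.6]. Residual feedback [7] reuses the preceding value, and prior-guided methods [8] reuse the preceding direction. These last two approaches do not require (1) at every step. ReLIZO [1] interpolates through old and new samples together and is the starting point of this paper.

**Lower bounds.** Dorn et al. [9] prove that unrestricted randomized algorithms need $\Omega(d\min\{d,\sqrt{LR^2/\varepsilon}\})$ exact values, where $R$ bounds the distance to a minimizer. This matches [5] in high dimension, so a larger bound must use a property of the method.

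Our hard function hides staggered orthogonal directions, following Nemirovski [10]. The same geometry gives the exponent $2/3$ for ball oracles in Carmon et al. [11]. Wu et al. [12] use a Moreau envelope to hide later directions exactly during successive blocks of deterministic queries. We use these ideas with two additions. A separate coordinate drives the descent and keeps the initial gradient small. A penalty on leaving the hidden span makes weakly correlated gradient estimates useless.

**Remarks.** Our algorithm uses the shortest-vector update of Gilbert [13] and Wolfe [14]. Its analysis uses the aggregate linearization error from bundle methods [15]. We combine them with a test that certifies (1) from values along the trajectory, and we bound how often that test can expire.

## 3 The Proposed Method

We use the convex setting of [1, Proposition 3.3 and Assumption A.1].

**Assumption 3.1.** The function $f$ is convex and $\nabla f$ is $L$-Lipschitz.

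**Assumption 3.2.** There is a minimizer $x^*$ such that $\|x-x^*\|\le D$ whenever $f(x)\le f(x_0)$.

A point is *$\varepsilon$-optimal* if $f(x)-f(x^*)\le\varepsilon$. Throughout, $T=LD^2/\varepsilon\ge1$, and a query returns one exact value.

**Definition 3.1 (local descent).** Fix $\theta\in(0,1)$ and $b\ge2$. A run is *admissible* if:

- every iterate is queried;
- every step has the form $x_{k+1}=x_k-\sigma_kg_k$, where $0\le\sigma_k\le1/L$ and (1) holds;
- every other query, called a *probe*, lies within distance $(b/L)\max\{\|\nabla f(x_0)\|,\|\nabla f(x_k)\|\}$ of the current iterate $x_k$.

Let $Q(d,T)$ be the least budget for which some randomized algorithm, given $L,D,\varepsilon$, has the following property. On every $f$ satisfying the assumptions, with probability at least $1/2$, it reaches an $\varepsilon$-optimal iterate within the budget and is admissible until then.

The definition places no restriction on memory, on the estimator or on the age of reused samples. It covers ReLIZO when the hypothesis of [1, Proposition 3.3] holds, the learning rate is at most $1/L$, and the sampling radius is at most $b\|\nabla f(x_0)\|/L$.

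By scaling, take $L=1$. We will use the standard inequalities [16, Theorem 2.1.5]

$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac12\|x-y\|^2. \tag{2}$$

The parameters of the method are

$$\alpha=\frac{\theta}{100},\qquad \gamma_{\min}=\frac{\varepsilon}{2D},\qquad \xi=\frac{\alpha^4\gamma_{\min}^2}{128D},\qquad \nu=\frac{\alpha\xi}{16d^{3/2}}.$$

### 3.1 Interpolating through the Iterates

Condition (1) permits a cone of directions, so descent steps can themselves form an interpolation set.

Given $x$ and $g\ne0$, choose an orthonormal basis with $e_1=g/\|g\|$. Put $p_1=e_1$ and $p_i=e_1+\alpha e_i$ for $i\ge2$. The procedure $\mathrm{Refresh}(x,g)$ takes $d$ consecutive steps from $x$. Step $i$ uses the estimate $\|g\|p_i$ and the step size $\nu/\|g\|$. The procedure returns the last point and the gradient $v$ of the affine interpolant of $f$ at the $d+1$ points visited.

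### 3.2 Reusing a Direction until Its Certificate Expires

Fix $\gamma,\delta>0$ and a vector $u$ with $\|u\|\le\gamma$. A *coast* from $x$ visits $y_j=x-j\alpha u$ for $j=0,1,\dots$ and monitors

$$F_j=f(y_0)-f(y_j)-j\alpha\big(\|u\|^2-\delta\gamma^2\big). \tag{3}$$

It ends at the first $J\ge1$ at which one of two mutually exclusive events occurs:

- a *slow stop*, $F_J<F_{J-1}$;
- a *fast stop*, $F_J>\alpha^2\gamma^2$.

Until then, these scalar tests control the whole gradient vector (Lemma 3.2).

### 3.3 Reducing the Number of Refreshes

The direction $u$ is a convex combination of interpolated gradients, and it is shortened after every refresh.

**Algorithm 1** (for $L=1$)

```
 1: x ← x₀;  v ← forward-difference gradient at x₀ with increment ν
 2: while ‖v‖ > γ_min do                                  (a phase)
 3:     γ ← ‖v‖;  δ ← (γ/(2D))^(1/3);  u ← v
 4:     repeat                                            (a round)
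 5:         u ← the shortest vector in the segment [u, v]
 6:         if ‖v − u‖ > αγ then
 7:             g ← v;  x ← x − (α²/8) g                  (a correction)
 8:         else
 9:             g ← u;  coast from x;  x ← y_J
10:         (x, v) ← Refresh(x, g)
11:     until ‖v‖ ≤ γ/2
12: return x
```

Each slow stop shortens $u$, so a phase has $O(\delta^{-2})$ of them. Every other round consumes a fixed amount of linearization error, which coasting replenishes at rate $\delta$. For fixed $\theta$, a phase with $S$ coasting steps therefore has $O(\delta^{-2}+\delta S)$ rounds. Balancing the two terms gives $S^{2/3}$.

### 3.4 Convergence Analysis

The first two lemmas control the estimates.

**Lemma 3.1.** *All points visited by $\mathrm{Refresh}(x,g)$ lie within $\xi/2$ of $x$. The returned $v$ is within $\xi$ of the gradient at each of them.*

**Lemma 3.2.** *During a coast, $\|\nabla f(y_j)-\nabla f(y_0)\|\le3.5\,\alpha\gamma$ for all $j\le J$.*

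They imply admissibility and a bound on the length of a phase.

**Lemma 3.3.** *Every step of Algorithm 1, including those inside Refresh, satisfies $0<\sigma_k\le\alpha$, condition (1), and*

$$f(x_{k+1})\le f(x_k)-\tfrac12\sigma_k\|g_k\|^2. \tag{4}$$

**Lemma 3.4.** *A phase has at most $18D/(\alpha\gamma)$ coasting steps and $O(\alpha^{-4}(D/\gamma)^{2/3})$ rounds.*

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, Algorithm 1 returns an $\varepsilon$-optimal point after*

$$O\big(\theta^{-1}T+\theta^{-4}d\,T^{2/3}\big)$$

*queries, with an absolute implied constant. All queries except the $d$ initial probes are iterates, and all steps satisfy (1) and (4). The same bound holds for $Q(d,T)$.*

The proofs are in Appendix A.

## 4 The Lower Bound

### 4.1 Constructing the Hard Function

Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$ and take $x_0=0$. For $B\ge1$ and an integer $8\le N\le d-1$, set

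$$\beta=4B,\qquad h=\beta\sqrt N,\qquad H=Nh,\qquad \lambda=1/\sqrt N.$$

Given orthonormal $w_1,\dots,w_N\in\mathbb R^{d-1}$, define the polytope

$$P=\Big\{\Big(t,\sum_{j=1}^Nz_jw_j\Big):\ 0\le t\le H,\quad \beta(t/h-j)_+\le z_j\le\beta N\ \text{ for all }j\Big\}.$$

With $a=(-1,\lambda\sum_jw_j)$, let

$$f(x)=\min_{p\in P}\Big\{\langle a,p\rangle+\tfrac12\|x-p\|^2\Big\}. \tag{5}$$

This is a Moreau envelope. It is convex and $1$-smooth, and $\nabla f(x)=x-p(x)$, where $p(x)$ is the minimizer in (5).

Decreasing $f$ substantially requires increasing $t$. A point with a small gradient is close to $P$, and a point of $P$ can pass $t=jh$ only by moving along $w_j$. The term $\lambda z_j$ in the objective keeps $w_j$ invisible until it is needed.

### 4.2 Query Complexity Analysis

**Lemma 4.1.** *The function (5) satisfies $\|\nabla f(0)\|=1$, $\min f\le-H/2$, and Assumption 3.2 with $D=3H$.*

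For $1\le i\le N$, define the truncation

$$f_i(s,y)=\tfrac12\|y\|^2+\min\Big\{-t+\tfrac12(s-t)^2+\sum_{j\le i}\Big[\tfrac12z_j^2+(\lambda-\langle w_j,y\rangle)z_j\Big]\Big\}. \tag{6}$$

The minimum is over $0\le t\le H$ and $\beta(t/h-j)_+\le z_j\le\beta N$ for $j\le i$. Thus $f_N=f$, and $f_i(s,y)$ depends on the hidden vectors only through $\langle w_j,y\rangle$ for $j\le i$.

**Lemma 4.2.** *Let $x=(s,y)$, and let $y'$ be the component of $y$ orthogonal to $w_1,\dots,w_{i-1}$. Suppose that $\|\nabla f(x)\|\le B$ and*

$$|\langle w_i,y\rangle|\le\tfrac12\|y'\|,\qquad |\langle w_j,y\rangle|\le\frac{\lambda}{2B}\|y'\|\quad(j>i). \tag{7}$$

*Then $f(x)=f_i(x)$ and $f(x)\ge-(i+\frac12)h$.*

This yields a bound for arbitrary algorithms, with no assumption on their steps.

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $B\ge1$, $T\ge CB$, $d\ge2$ and $d\ge CB^2\log d$. For every randomized algorithm using exact values, some rescaled function (5) satisfies Assumptions 3.1 and 3.2 and is hard in this sense. With probability greater than $1/2$, if one of the first*

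$$c\,d\,\min\Big\{\Big(\frac TB\Big)^{2/3},\ \frac{d}{B^2\log d}\Big\}$$

*queries is $\varepsilon$-optimal, then that query or an earlier one has gradient norm greater than $B\|\nabla f(x_0)\|$.*

On these functions, the norm condition keeps the gradient bounded.

**Lemma 4.4.** *On (5), every query of an admissible run has gradient norm at most $3(1+b)/(1-\theta)$.*

**Theorem 4.5.** *Fix $\theta\in(0,1)$ and $b\ge2$. There is $c'>0$ such that, for all $d$ and $T$ above a constant depending on $\theta,b$,*

$$Q(d,T)\ge c'\Big(T+d\min\Big\{T^{2/3},\frac d{\log d}\Big\}\Big).$$

*For such $d$ and $T$, it follows that $Q(d,T)=\Theta(dT^{2/3})$ when $T\le(d/\log d)^{3/2}$, and $Q(d,T)=\Theta(T)$ when $T\ge d^3$.*

The proofs are in Appendix B.

### 4.3 Relationship with ReLIZO and Accelerated Methods

**The minimum step size of ReLIZO.** The analysis in [1, Eq. 19] assumes (1), Armijo decrease with a constant $c_1\in(0,1)$, and $\sigma_k\ge\underline\sigma$. It gives

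$$f(x_k)-f(x^*)\le \frac{D^2}{k\,c_1\underline\sigma(1-\theta)^2},$$

and then takes $\underline\sigma$ of order $1/d$. Theorem 4.5 shows that a bounded number of new queries per step permits no larger order.

Indeed, suppose that a method is admissible and meets these conditions on every instance, using at most $d+1+mk$ queries for $k$ steps. Choose a constant $T$ so large that $Q(d,T)\ge3d$ for all large $d$. The displayed rate reaches this accuracy in $O(1/(L\underline\sigma))$ steps, so

$$\underline\sigma=O\big(m/(Ld)\big),$$

with a constant depending on $\theta,b,c_1$. Algorithm 1 obtains its better rate by mixing very short steps with steps of order $1/L$.

**The gradients met by accelerated methods.** Suppose that an algorithm queries an $\varepsilon$-optimal point within $Ad\sqrt T$ queries, with probability at least $3/4$, on every instance. Apply Theorem 4.3 with $B=c_AT^{1/4}$ for a sufficiently small $c_A>0$. If $T$ and $d/(T\log d)$ are large enough, its query threshold exceeds $Ad\sqrt T$. On some instance, with probability at least $1/4$, the algorithm therefore queries a point of gradient norm greater than $c_AT^{1/4}\|\nabla f(x_0)\|$.

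## 5 Conclusion, Limitations and Future Work

For local descent under the norm condition on high-dimensional smooth convex functions, reuse lowers the query cost from $O(dT)$ to $\Theta(dT^{2/3})$. A method that samples only its own iterates after initialization attains this cost. Additional local probes, randomization and unlimited memory do not improve its order.

**Limitations and future work.** For $(d/\log d)^{3/2}<T<d^3$, our bounds differ by a factor of at most $O((d\log d)^{1/3})$, and the exact order is open. The dependence on $\theta$ has not been optimized. Algorithm 1 uses $L$ and $D$, and its short steps rely on exact values. We make no claim about noisy objectives or practical speed. When (1) and locality are not required, accelerated methods remain faster.

## A Convergence Analysis

### A.1 Proof of Lemma 3.1

Step $i$ has displacement $-\nu p_i$, and $\|p_i\|\le2$. The whole path therefore stays within $2d\nu\le\xi/2$ of $x$.

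The $p_i$ are linearly independent, so $v$ is well defined. By the mean value theorem, $\langle v,p_i\rangle=\langle\nabla f(\zeta_i),p_i\rangle$ for some $\zeta_i$ on the path. Hence

$$|\langle v-\nabla f(x),p_i\rangle|\le4d\nu.$$

Since $e_1=p_1$ and $e_i=(p_i-p_1)/\alpha$ for $i\ge2$, each coordinate of $v-\nabla f(x)$ has absolute value at most $8d\nu/\alpha$. Thus $\|v-\nabla f(x)\|\le8d^{3/2}\nu/\alpha=\xi/2$. Smoothness gives the claim at the other points. □

The forward-difference estimate in line 1 has error at most $\sqrt d\,\nu/2\le\xi$. Consequently, $\|v-\nabla f(x)\|\le\xi$ at the start of every round and at termination.

### A.2 Proof of Lemma 3.2

Suppose that $j+1<J$, allowing $J=\infty$ for now. Then $F_{j+1}\ge F_j$ and $F_j\le\alpha^2\gamma^2$. By convexity,

$$\langle\nabla f(y_j),u\rangle\ge\frac{f(y_j)-f(y_{j+1})}{\alpha}\ge\|u\|^2-\delta\gamma^2.$$

Apply (2) with the linearization taken at $y_j$:

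$$\tfrac12\|\nabla f(y_0)-\nabla f(y_j)\|^2\le f(y_0)-f(y_j)-j\alpha\langle\nabla f(y_j),u\rangle\le F_j\le\alpha^2\gamma^2.$$

The gradient has thus changed by at most $\sqrt2\alpha\gamma$ at these indices, and trivially also at $j=0$. Any remaining index is at most two steps beyond one of them. Each step changes the gradient by at most $\alpha\gamma$, and $\sqrt2+2<3.5$. □

### A.3 Proof of Lemma 3.3

Since $T\ge1$, we have $\gamma_{\min}\le D/2$. In every phase, therefore,

$$\xi\le\alpha^4\gamma/256. \tag{8}$$

At the start of every round, $\|v\|>\gamma/2$ and $\|u\|\le\gamma$.

In a correction, $g=v$. At both ends of the step,

$$\|g-\nabla f\|\le\xi+\alpha^2\|g\|/8\le\alpha\|g\|.$$

In a coast, $g=u$ and $\|u\|\ge\|v\|-\alpha\gamma\ge0.49\gamma$. For all $j\le J$, Lemma 3.2 gives

$$\|\nabla f(y_j)-u\|\le3.5\alpha\gamma+\xi+\alpha\gamma\le4.6\,\alpha\gamma\le10\alpha\|u\|. \tag{9}$$

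Refresh thus starts with $\|g-\nabla f(x)\|\le10\alpha\|g\|$ and $\|g\|\ge0.49\gamma$. Its estimates differ from $g$ by at most $\alpha\|g\|$ and have norm at least $\|g\|$. During Refresh, the true gradient changes by at most $\xi/2\le\alpha\|g\|$. Its step size $\nu/\|g\|$ is at most $\alpha$.

Every step therefore has $\sigma_k\le\alpha$ and $\|g_k-\nabla f(x_k)\|\le12\alpha\|g_k\|$. This implies (1), because $12\alpha/(1-12\alpha)\le\theta$. Finally, (2) gives

$$f(x_{k+1})\le f(x_k)-\sigma_k(1-12\alpha-\sigma_k/2)\|g_k\|^2,$$

which implies (4). □

### A.4 Proof of Lemma 3.4

By (4), all iterates lie in the initial level set. Hence $\gamma\le D+\xi\le2D$ and $\delta\le1$. The definition of $\xi$, together with $\delta\ge\delta^3=\gamma/(2D)$, gives

$$\xi\le\delta\gamma/2,\qquad 4D\xi\le\alpha^4\gamma^2/32. \tag{10}$$

**Coasting steps.** The phase starts with $f(x)-f(x^*)\le(\gamma+\xi)D\le2\gamma D$. Each coasting step decreases $f$ by at least $\alpha(0.49\gamma)^2/2\ge\alpha\gamma^2/9$. Their number $S$ therefore satisfies

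$$S\le\frac{18D}{\alpha\gamma}=\frac9{\alpha\delta^3}. \tag{11}$$

In particular, every coast ends.

**Slow stops.** Convexity at $y_J$ gives

$$F_J-F_{J-1}\ge\alpha\langle\nabla f(y_J)-u,u\rangle+\alpha\delta\gamma^2. \tag{12}$$

After a slow stop, the left side is negative. By Lemma 3.1 and (8)–(10), the next interpolated gradient satisfies

$$\langle v-u,u\rangle\le-\delta\gamma^2/2,\qquad \|v-u\|\le\gamma.$$

It follows that

$$\big\|u+\tfrac\delta2(v-u)\big\|^2\le\|u\|^2-\delta^2\gamma^2/4.$$

Unless the phase ends, line 5 decreases $\|u\|^2$ by at least $\delta^2\gamma^2/4$. The quantity $\|u\|^2$ starts at $\gamma^2$ and never increases. The number of slow stops is therefore

$$n_s\le4\delta^{-2}+1\le5\delta^{-2}. \tag{13}$$

**The remaining rounds.** At the start of a round, define

$$\ell_{\rm new}(y)=f(x)+\langle v,y-x\rangle-2D\xi.$$

The level set has diameter at most $2D$, so $\ell_{\rm new}\le f$ on it. In the first round of the phase, put $\ell=\ell_{\rm new}$. Later, when line 5 replaces $u$ by $(1-\tau)u+\tau v$, replace $\ell$ by $(1-\tau)\ell+\tau\ell_{\rm new}$. Then $\nabla\ell=u$, and

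$$E=f(x)-\ell(x)\ge0$$

at every iterate of the phase. We bound each change in $E$, taking $E=0$ before the first round.

*Line 5 and Refresh.* Defining or updating $\ell$ adds at most $2D\xi$ to $E$. Refresh decreases $f$ and moves by at most $\xi/2$, so it adds at most $\gamma\xi/2$. By (10), the total is at most $\alpha^4\gamma^2/32$ per round.

*Correction.* Put $w=v-u$ and $\sigma=\alpha^2/8$. Minimality of $u$ gives $\langle w,u\rangle\ge0$, so $\langle w,v\rangle\ge\|w\|^2$. Since $\|w\|>\alpha\gamma$, we also have $\|v\|\le\|w\|+\gamma\le2\|w\|/\alpha$. By (2) and (8), the change in $E$ is at most

$$-\sigma\|w\|^2+\sigma\xi\|v\|+\tfrac12\sigma^2\|v\|^2
\le-\sigma\|w\|^2\Big(1-\frac{2\xi}{\alpha^2\gamma}-\frac14\Big)\le-\frac{\alpha^4\gamma^2}{16}.$$

*Coast.* By (3), the change in $E$ is exactly $-F_J+J\alpha\delta\gamma^2$. At a fast stop, $-F_J<-\alpha^2\gamma^2$. At a slow stop, $F_{J-1}\ge0$, so (9) and (12) give $-F_J\le5\alpha^2\gamma^2$.

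Consider any initial sequence of rounds, and let $n'$ count its corrections and fast stops. Summing the changes, dividing by $\gamma^2$ and using $E\ge0$, we obtain

$$\frac{\alpha^4}{32}\,n'\le6\alpha^2n_s+\alpha\delta S\le\frac{30\alpha^2+9}{\delta^2}.$$

The last inequality uses (11) and (13). Thus the phase ends after $O(\alpha^{-4}\delta^{-2})$ rounds, and $\delta^{-2}=(2D/\gamma)^{2/3}$. □

### A.5 Proof of Theorem 3.5

A round uses at most $d+1$ queries besides its coasting steps. The values of $\gamma$ exceed $\gamma_{\min}$ and decrease by at least a factor of two between phases. Since $D/\gamma_{\min}=2T$, summing over phases gives

$$\sum D/\gamma\le4T,\qquad \sum(D/\gamma)^{2/3}=O(T^{2/3}).$$

Lemma 3.4 now yields the query bound. At termination,

$$f(x)-f(x^*)\le D\|\nabla f(x)\|\le D(\gamma_{\min}+\xi)\le\varepsilon.$$

Lemma 3.3 verifies the conditions on the steps. If $x_0$ is not already $\varepsilon$-optimal, then $\|\nabla f(x_0)\|>\varepsilon/D\ge\nu$, so the initial probes are admissible too. □

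## B Lower Bound Analysis

### B.1 Proof of Lemma 4.1

At $x=0$, the objective in (5) is

$$-t+t^2/2+\sum_j(\lambda z_j+z_j^2/2).$$

It is minimized at the feasible point $t=1$, $z=0$. Thus $\nabla f(0)=(-1,0)$ and $f(0)=-1/2$.

The point of $P$ with $t=H$ and $z_j=\beta(N-j)$ shows that

$$\min f\le-H+\lambda\beta N^2/2=-H/2.$$

The function $f$ is coercive, and each minimizer satisfies $x^*=p(x^*)\in P$. The diameter of $P$ is at most $(H^2+\beta^2N^3)^{1/2}=\sqrt2H$.

Finally, $\langle a,p\rangle\ge-H$ on $P$. Hence $f(x)\le f(0)$ implies $\|x-p(x)\|\le\sqrt{2H}\le H$, and so $\|x-x^*\|\le3H$. □

### B.2 Proof of Lemma 4.2

Since $N\lambda^2=1$ and $B\ge1$, (7) gives $\sum_{j\ge i}\langle w_j,y\rangle^2\le\|y'\|^2/2$. Therefore

$$\frac{\|y'\|}{\sqrt2}\le\operatorname{dist}\big(y,\operatorname{span}\{w_1,\dots,w_N\}\big)\le\|x-p(x)\|\le B.$$

Using (7) again, we get $|\langle w_i,y\rangle|\le B$ and $|\langle w_j,y\rangle|\le\lambda$ for $j>i$.

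Let $(t,z)$ be the coordinates of $p(x)$. Then

$$\beta(t/h-i)\le z_i\le\langle w_i,y\rangle+\|x-p(x)\|\le2B.$$

Thus $t\le(i+\frac12)h$, and $f(x)\ge-t\ge-(i+\frac12)h$.

For $j>i$, the lower constraint on $z_j$ is now zero. Its term in the problem for $f_N$ is increasing on $z_j\ge0$, so $z_j=0$.

Every feasible point of the problem for $f_i$ whose first coordinate is at most $(i+1)h$ extends by zeros to a feasible point for $f_N$, with the same objective. Hence $(t,z_1,\dots,z_i)$ is a local minimizer of the problem for $f_i$. That problem is convex, so the minimizer is global and $f_i(x)=f(x)$. □

### B.3 Proof of Theorem 4.3

Choose

$$N=\Big\lfloor\min\Big\{\Big(\frac T{145B}\Big)^{2/3},\frac d{64B^2\log d}\Big\}\Big\rfloor,\qquad I=\lfloor N/8\rfloor,\qquad q=\lfloor d/32\rfloor.$$

For $C$ large enough, $N\ge8$, $d-1-N\ge d/2$ and $Iq\ge Nd/1024$. Also $H=4BN^{3/2}<T/36$.

With $\rho=D/(3H)$, the function $x\mapsto L\rho^2f((x-x_0)/\rho)$ satisfies both assumptions. Its accuracy $\varepsilon$ corresponds to accuracy $9H^2/T<H/4$ for $f$. Rescaling preserves ratios of gradient norms and admissibility, so we work with $f$ itself.

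Draw $(w_1,\dots,w_N)$ uniformly among orthonormal frames, and condition on the algorithm's random seed. Consider a *simulated run* with $I$ blocks of $q$ queries, in which block $i$ is answered by $f_i$. Pad it with zero queries if the algorithm stops. We first show that, with probability greater than $1/2$, every query of every block $i$ satisfies (7).

**The later directions.** Queries in block $i$ are determined by $w_1,\dots,w_i$. Given those vectors, each $w_j$ with $j>i$ is uniform on the unit sphere of their orthogonal complement, which has dimension at least $d/2$.

For a uniform unit vector $w\in\mathbb R^m$ and a fixed unit vector $e$, the spherical cap bound is $\Pr(|\langle w,e\rangle|>r)\le2e^{-mr^2/2}$. Each instance of the second inequality in (7) therefore fails with probability at most

$$2\exp\Big(-\frac d{16B^2N}\Big)\le2d^{-4}.$$

There are at most $d^3$ pairs of a query and an index $j$.

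**The current direction.** Condition on $w_1,\dots,w_{i-1}$, which determine all earlier blocks. Then $w_i$ is uniform on the unit sphere of their complement, of dimension $m\ge d/2$. By (6), an answer in block $i$ depends on $w_i$ only through $\langle w_i,y'\rangle$.

Apply Gram–Schmidt to the successive vectors $y'$, adding an arbitrary new direction in this complement when one is dependent. This gives orthonormal $e_1,\dots,e_q$ such that the first $l$ vectors $y'$ lie in the span of $e_1,\dots,e_l$. Moreover, $e_l$ is determined by $\langle w_i,e_1\rangle,\dots,\langle w_i,e_{l-1}\rangle$.

By rotational invariance, given these measurements, the remaining component of $w_i$ is uniform on a sphere in the remaining subspace. Induction on $l$ shows that $(\langle w_i,e_l\rangle)_{l\le q}$ has the law of the first $q$ coordinates of a uniform unit vector in $\mathbb R^m$.

The norm of those coordinates is a $1$-Lipschitz function with mean at most $\sqrt{q/m}\le1/4$. By concentration on the sphere, it exceeds $1/2$ with probability at most $2e^{-c_0d}$, for an absolute $c_0>0$. Otherwise, the first inequality in (7) holds throughout block $i$.

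The total failure probability is at most $2/d+2de^{-c_0d}$. This is below $1/2$ when $C$ is large enough.

**Comparison with the real run.** Suppose that (7) holds throughout the simulated run. By induction and Lemma 4.2, the real run agrees with it until a query has gradient norm greater than $B$. Every earlier query among the first $Iq$ satisfies

$$f(x)\ge-(I+\tfrac12)h\ge-H/4.$$

By Lemma 4.1, its error is at least $H/4$, so it does not have the required accuracy.

The conclusion thus holds with probability greater than $1/2$ over the frame and the seed. Averaging gives a fixed frame for which it holds with probability greater than $1/2$ over the seed. □

### B.4 Proof of Lemma 4.4

Completing the square in (5) shows that $p(x)$ is the projection of $x-a$ onto $P$. Put

$$r(x)=\nabla f(x)-a=x-a-p(x),$$

so that $\|r(x)\|=\operatorname{dist}(x-a,P)$. Here $\|a\|=\sqrt2$ and $\|r(0)\|=1$.

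An admissible step is $x^+=x-\sigma(a+r(x)+e)$, with $0\le\sigma\le1$ and $\|e\|\le\theta(\sqrt2+\|r(x)\|)$. Hence

$$\|r(x^+)\|\le\|x^+-a-p(x)\|\le\big(1-\sigma(1-\theta)\big)\|r(x)\|+\sigma(1+\theta)\sqrt2.$$

By induction, $\|r(x_k)\|\le\sqrt2(1+\theta)/(1-\theta)$. It follows that

$$\|\nabla f(x_k)\|\le\frac{2\sqrt2}{1-\theta}<\frac3{1-\theta}.$$

Every probe lies within $3b/(1-\theta)$ of an iterate, so smoothness completes the proof. □

### B.5 Proof of Theorem 4.5

Apply Theorem 4.3 with $B=3(1+b)/(1-\theta)$. By Lemma 4.4, an admissible run never queries a point with a larger gradient ratio. Its iterates are queries, so

$$Q(d,T)=\Omega\big(d\min\{T^{2/3},d/\log d\}\big).$$

For the other term, let $T\ge8$. Take $f(x)=\|x\|^2/2$ on the unit ball and $f(x)=\|x\|-1/2$ outside it, with $\|x_0\|=D=T/4$. Both assumptions hold with $L=1$, and $\varepsilon=D/4$.

An $\varepsilon$-optimal point has norm at most $D/4+1/2\le D/2$. An admissible step has length at most $1+\theta\le2$. Reaching such a point takes at least $D/4=T/16$ steps, each of which costs a query.

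The larger of the two lower bounds is at least half their sum. The matching upper bounds follow from Theorem 3.5. □
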